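\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\inter}{int}

\title{Temporal horizons and entropy: counting the local minima of a forecasting loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training an autoregressive model on long rollouts of a chaotic system makes its loss rough, but how many local minima does a horizon of $K$ steps create? Vilimelis Aceituno et al.\ (2025) argued that there are on the order of $e^{\lambda K}$ extrema along a line, where $\lambda$ is the Lyapunov exponent, and noted that these need not be minima in the full parameter space. We prove that a chaotic model with $p$ effective parameters, fitted to data with arbitrarily small noise, has at least $e^{p\lambda K-o(K)}$ true local minima, each enclosed by a barrier. We also prove that for every smooth model and every dataset, at most $e^{phK+o(K)}$ minima have barriers that are not exponentially small, where $h$ is the topological entropy. This bound is attained for hyperbolic attractors with one unstable direction. For those systems the exact growth rate is therefore $ph$, which typically exceeds $\lambda$ even when $p=1$.
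\end{abstract}

\section{Introduction}

Autoregressive (AR) models forecast a dynamical system by iterating a learned one-step map. They are often trained by comparing $K$ consecutive forecasts with the data. A long horizon exposes errors that a single step hides, but it also makes the loss harder to minimize.

\citet{aceituno} described this trade-off in terms of the system dynamics. Its learnability side is their roughness theorem (Theorem 4.7): for a chaotic system with Lyapunov exponent $\lambda$, the number of extrema of the loss along a line segment grows as $\mathcal{O}(e^{\lambda K})$. Their argument aims at a lower bound, and rests on the fact that a bounded function with a large derivative must oscillate.

Two questions remain. First, as those authors point out, a single valley winding around the segment would produce the same oscillations, so the theorem gives no information on the local minima that can trap an optimizer. Second, the argument provides no upper bound, so it does not show that $\lambda$ is the right rate.

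In this work we address both questions for the same loss. Our contributions are:
\begin{itemize}
\item a lower bound with exponent $p\lambda$ on the number of local minima in all $p$ parameter dimensions (Theorem~\ref{thm:lower}),
\item an upper bound with exponent $p$ times the topological entropy, valid for every smooth model and every dataset (Theorem~\ref{thm:upper}),
\item a proof that the upper bound is the exact rate for hyperbolic attractors with one unstable direction (Theorem~\ref{thm:exact}), so that the rate $\lambda$ is in general too small even on a line (Corollary~\ref{cor:line}).
\end{itemize}

We begin with earlier work and notation. We then state the results with short outlines, discuss their limits and give an example. The appendix contains the full proofs.

\section{Related works}

Most theory on long horizons concerns derivatives. \citet{ribeiro} bound the Lipschitz constants of a simulation loss and of its gradient, and \citet{mikhaeil} tie exploding gradients to Lyapunov exponents. More recently, \citet{farenga} computed how the loss degenerates for linear dynamics, and \citet{nayanananda} used gradient bounds to schedule rollouts. \citet{wang} relate Lyapunov exponents to the H\"older regularity of objectives in policy optimization. These estimates do not count minima.

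The proliferation of minima has long been observed in chaotic likelihoods \citep{berliner} and in variational data assimilation \citep{pires}. The picture of a secondary minimum as an orbit that leaves the true one and later rejoins it, which we use for noiseless data, comes from that literature. Quantitative counts for other empirical risks use the Kac--Rice formula in a high-dimensional limit \citep{asgari,maillard}, whereas here the dimension is fixed and the horizon grows.

Two lines of work in dynamics are close in spirit. \citet{dethelin} study an entropy that counts parameters distinguished by the orbits of marked points in holomorphic families. \citet{cineli} bound the growth of not-too-short bars in Floer barcodes by topological entropy, using the theory of \citet{yomdin}. Our upper bound also discards shallow features and relies on Yomdin's theory. Our lower bound combines three classical ideas: isolation of a minimizer by a random linear term \citep{mvv,beier}, penalization by a distance \citep{ekeland}, and the length--volume argument of \citet{besicovitch}.

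We are not aware of an earlier proof that the rollout loss has exponentially many local minima in several parameters, or of a determination of their growth rate.

\section{Background and Notation}

\subsection{Autoregressive models and their loss}

Let $X\subset\R^D$ be compact and let $\Theta\subset\R^p$ be a closed cube centered at $0$. A model is a $C^\infty$ map $f:\R^D\times\R^p\to\R^D$ such that $f_\theta=f(\cdot,\theta)$ sends $X$ into $X$ for all $\theta\in\Theta$. The origin is a reference parameter. The map $f_0$ may be the true dynamics, but we require this only in Theorem~\ref{thm:exact}(b).

Given observations $x(m)\in X$, the loss with horizon $K$ and $n$ overlapping windows is
\begin{equation}\label{eq:loss}
\Loss(\theta,K)=\frac1{nK}\sum_{i=0}^{n-1}\sum_{k=1}^{K}\bigl|x(k-i)-f_\theta^k(x(-i))\bigr|^2 .
\end{equation}
This is the loss of \citet{aceituno}, with time shifted so that window $i$ starts at $x(-i)$. We fix an integer $n_0\ge1$ and allow any $n=n(K)\ge n_0$ with $\log n=o(K)$. All rates are measured per step. We collect the forecasts of the $n_0$ most recent windows in
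\[
\Psi_k(\theta)=\bigl(f_\theta^k(x(-i))\bigr)_{0\le i<n_0}.
\]

\subsection{Dynamical systems}

The \textbf{topological entropy} $h_{\rm top}$ is the exponential growth rate of the number of orbit segments that can be distinguished at a small fixed resolution \citep{kh}. We write $h_\Theta=\sup_{\theta\in\Theta}h_{\rm top}(f_\theta|_X)$.

For $x\in X$ and a unit vector $e$, and assuming that $Df_0$ is invertible on $X$, put
\[
J_k=Df_0^k(x),\qquad \Lambda_k=|J_ke|,\qquad \omega_k=e^{\top}J_k^{-1},\qquad Q_k=I-J_ke\,\omega_k .
\]
We call $x$ \textbf{simply unstable} if for some $e=e(x)$ we have $\lambda(x):=\liminf_k\frac1k\log\Lambda_k>0$ and
\[
\Gamma_K:=\max_{0\le j\le k\le K}\max\bigl\{\Lambda_k|\omega_k|,\ \|J_kJ_j^{-1}Q_j\|,\ \Lambda_j/\Lambda_k\bigr\}=e^{o(K)} .
\]
In words, one direction expands and a complementary hyperplane does not. This holds whenever the forward orbit is Lyapunov regular with exponents $\lambda_1>0\ge\lambda_2\ge\cdots$. In that case $e$ is normal to the subspace of nonpositive exponents and $\lambda(x)=\lambda_1$ \citep{bp}. Zero exponents are allowed, so sampled flows are included.

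\subsection{Assumptions}

For the lower bounds we always assume that $Df_0$ is invertible on $X$, as it is for a sampled differential equation. Each theorem specifies which of the following conditions it uses.
\begin{itemize}
\item[(N)] \textbf{Noise.} The starting points $x(m)$, $m\le0$, are fixed. The scalar coordinates of $x(1),x(2),\ldots\in X$ are independent random variables with densities bounded by $1/\sigma$, for some $\sigma>0$.
\item[(G)] \textbf{Uniform growth at rate $\lambda$.} Uniformly in $\theta\in\Theta$, $w\in\R^p$ and $k\le K$,
\[
|D\Psi_K(\theta)w|\ge e^{-o(K)}\max\bigl\{e^{\lambda K}|w|,\ |D\Psi_k(\theta)w|\bigr\}.
\]
\item[(E)] \textbf{Effective parameters.} For every $w\neq0$, $\limsup_k\frac1k\log|D\Psi_k(0)w|>0$.
\item[(H)] \textbf{Hyperbolicity.} The map $f_0$ sends $X$ diffeomorphically into $\inter X$. The attractor $\cA=\bigcap_kf_0^k(X)$ is hyperbolic and topologically mixing, with one-dimensional unstable bundle. The starting points lie in $\inter X$.
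\end{itemize}
Condition (N) covers any sequence observed with independent uniform errors of width $\sigma$, however small. If the starting points are noisy too, we condition on them. Condition (G) is our precise form of the premise behind the earlier roughness theorem, that sensitivities grow at rate $\lambda$ in every direction throughout the region. Condition (E) is weaker and concerns a single parameter value.

\section{Temporal horizons and local minima}

This section states the results and outlines the arguments. Complete proofs are in Appendix~\ref{app}.

\subsection{Measuring roughness in the full parameter space}

A minimum obstructs training only if something encloses it, so we count minima together with their barriers.

\begin{definition}[Wells]
For $\delta>0$, a \emph{$\delta$-well} of a continuous function $F$ is a nonempty compact set $\cC$ in the interior of its domain such that $\min_{\partial\cC}F\ge\min_{\cC}F+\delta$. Let $N_K(\delta)$ be the largest number of pairwise disjoint $\delta$-wells of $\Loss(\cdot,K)$ on $\Theta$. The \emph{roughness exponents} are
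\[
\underline\chi=\lim_{\varepsilon\downarrow0}\liminf_{K\to\infty}\frac{\log N_K(e^{-\varepsilon K})}{K},
\qquad
\overline\chi=\lim_{\varepsilon\downarrow0}\limsup_{K\to\infty}\frac{\log N_K(e^{-\varepsilon K})}{K}.
\]
\end{definition}

Every well contains an unconstrained local minimum. Any path that leaves the well from this minimum, straight or not, must climb by at least $\delta$.

\subsection{Exponentially many local minima}

\begin{theorem}[Roughness in full dimension]\label{thm:lower}
Let $\lambda>0$. Assume (N) and one of the following.
\begin{itemize}
\item[(a)] Condition (G) holds at rate $\lambda$.
\item[(b)] Condition (E) holds, and the points $x(-i)$, $i<n_0$, are simply unstable with exponents at least $\lambda$ and lie outside a Lebesgue-null set that depends only on $f$.
\end{itemize}
Then $\underline\chi\ge p\lambda$ almost surely. In particular, for every $\varepsilon>0$ and all large $K$, the loss has at least $e^{(p\lambda-\varepsilon)K}$ local minima with barriers of height $e^{-\varepsilon K}$. They can be found in any prescribed neighborhood of $\theta=0$.
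\end{theorem}

\begin{proof}[Proof sketch]
We measure distance between parameters by how far the final forecasts must travel along any path joining them. In this metric, opposite faces of a small cube are about $e^{\lambda K}$ apart, so the cube contains about $e^{p\lambda K}$ large disjoint balls. For each ball we add to the loss a small multiple of the distance to its center, which keeps the minimizer inside the ball. The noise isolates this minimizer by a margin that exceeds the local variation of the penalty, so a well remains when the penalty is removed. See Appendices~\ref{app:wells}--\ref{app:simple}.
\end{proof}

\begin{remark}
Part (a) allows any number of positive Lyapunov exponents. Part (b) assumes nothing about the dynamics of $f_\theta$ for $\theta\ne0$, and needs no uniform hyperbolicity.
\end{remark}

\subsection{Entropy limits the roughness}

The next result uses none of the conditions (N), (G), (E), (H).

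\begin{theorem}[Entropy bound]\label{thm:upper}
For every $\varepsilon>0$ there is a constant $C$ such that, for all datasets, all $n,K\ge1$ and all $0<\delta\le1$,
\[
N_K(\delta)\le C\,n^p\,\delta^{-p^2}e^{(ph_\Theta+\varepsilon)K}.
\]
In particular $\overline\chi\le p\,h_\Theta$.
\end{theorem}

\begin{proof}[Proof sketch]
For each window, Yomdin's theory covers $\Theta$ by about $e^{h_\Theta K}$ semialgebraic sets of bounded complexity on which the rollout is nearly constant. A family of $M$ such sets cuts $\R^p$ into $O(M^p)$ connected cells, and every well contains a cell. See Appendix~\ref{app:upper}.
\end{proof}

\subsection{The exact growth rate}

For hyperbolic attractors we can close the gap between the two bounds.

\begin{theorem}[Exact roughness]\label{thm:exact}
Assume (H) and (E), let $h=h_{\rm top}(f_0|_{\cA})$, and let $\Theta$ be small enough.
\begin{itemize}
\item[(a)] Under (N), almost surely $\underline\chi=\overline\chi=ph$.
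\item[(b)] If the data are a noiseless orbit of $f_0$ in $\cA$ and $n=n_0=p$, then again $\underline\chi=\overline\chi=ph$. Moreover, for every $\varepsilon>0$ there is $c>0$ such that $N_K(c/K)\ge e^{(ph-\varepsilon)K}$ for all large $K$.
\end{itemize}
\end{theorem}

\begin{proof}[Proof sketch]
Near each starting point there are about $e^{hK}$ distinguishable orbits of $f_0$, including those that are not Lebesgue typical. Along any path across the parameter cube, one of the rollouts shadows each of them in turn. This replaces $\lambda$ by $h$ in the lower bound. Without noise, we use orbits that rejoin the data shortly before the horizon, and each choice of one such orbit per window gives a well. See Appendix~\ref{app:exact}.
\end{proof}

\begin{corollary}[The Lyapunov exponent is not the rate]\label{cor:line}
In either case of Theorem~\ref{thm:exact}, let $p=1$ and let $\lambda$ be the Lyapunov exponent of Lebesgue-almost every orbit of $f_0$. Unless every periodic orbit in $\cA$ has unstable exponent $h$, there is $\eta>0$ such that the loss has more than $e^{(\lambda+\eta)K}$ local minima on the segment $\Theta$ for all large $K$.
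\end{corollary}

\begin{proof}
Let $J^u$ be the unstable Jacobian. The physical measure $\mu$ is the equilibrium state of $-\log J^u$, and its entropy equals $\int\log J^u\,d\mu=\lambda$. Hence $\lambda\le h$. If $\lambda=h$, then $\mu$ is also the equilibrium state of the zero potential, and so $\log J^u$ is cohomologous to the constant $h$ \citep[Chapter 4]{bowen}. Every periodic orbit then has exponent $h$. Otherwise $\lambda<h$, and Theorem~\ref{thm:exact} applies.
\end{proof}

Thus the estimate $\mathcal O(e^{\lambda K})$ of \citet{aceituno} fails in general if it is read as an upper bound, and it is not sharp as a lower bound.

\subsection{Limitations}

Theorem~\ref{thm:lower} cannot hold for every dataset. On the annulus $\frac12\le|z|\le2$ in $\mathbb C$, take $f_\theta(z)=e^{\mathrm i\theta}z^2|z|^{-3/2}$, $x(m)=(-1)^m$ and $n=n_0=2$. Condition (G) holds with $\lambda=\log2$. However, the two windows have equal forecasts and opposite targets, so $\Loss\equiv2$. The role of noise is to exclude such cancellations. We do not know whether Theorem~\ref{thm:exact}(b) extends to noiseless orbits with $n>p$.

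The exact rate is proved only under (H). For a network with redundant parameters, the lower bounds apply to $p$-dimensional affine slices on which the assumptions hold, and give minima within the slice. Finally, we do not refine the linear estimate of \citet{aceituno} for limit cycles.

\section{Practical insights}

\subsection{An explicit family}

On the solid torus $\{(t,y):t\in\R/2\pi\mathbb Z,\ y\in\mathbb C,\ |y|\le1\}$, embedded in $\R^3$, consider
\[
f_\theta(t,y)=\Bigl(g(t)+\sum_{j=1}^p\theta_ju_j(t),\ \tfrac1{10}y+\tfrac12e^{\mathrm it}\Bigr),\qquad g(t)=2t+\tfrac1{10}\sin t,
\]
where the $u_j$ are any linearly independent smooth features. The attractor of $f_0$ is a solenoid satisfying (H), with $h=\log2$. Its fixed point has exponent $\log2.1$, so $\lambda<\log2$.

For $w\ne0$ put $u=\sum_jw_ju_j$. The sensitivity in direction $w$ grows exponentially from every angle $t$ at which the continuous function $V(t)=\sum_{k\ge0}u(g^k(t))/(g^{k+1})'(t)$ is nonzero. Since $g'V-V\circ g=u$, this function does not vanish identically. By compactness of the set of directions, (E) holds once the starting angles are sufficiently dense. Under (N), the number of wells then grows like $2^{pK}$ on the exponential scale.

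\subsection{Consequences for training}

The exponents do not depend on $n$ as long as $n=e^{o(K)}$, so averaging over polynomially many windows does not remove the roughness. Also, (N) does not require the data to be generated by $f_0$. Long-horizon minima therefore accumulate at every parameter that satisfies our dynamical assumptions, however large its one-step error. Reaching a local minimum at a long horizon is thus no evidence, by itself, that a model is accurate.

\section{Conclusion and outlook}

Long horizons create true local minima, at an exponential rate proportional to the number of effective parameters. The topological entropy bounds the rate per parameter for every smooth model, and equals it for hyperbolic attractors with one unstable direction. It remains to determine the exact rate for non-hyperbolic attractors and for several unstable directions, and to understand how it changes when the amount of data grows exponentially with the horizon.

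\appendix

\section{Proofs of the theorems}\label{app}

For the lower bounds we fix a small $a>0$, take $K$ large, and put
\[
b=e^{-2aK},\qquad r=e^{-3aK},\qquad \cB=[-r,r]^p\subset\inter\Theta .
\]
Note that $b^2e^{o(K)}=o(r)$ and $re^{o(K)}=o(b)$. Constants $C,c>0$ may change from line to line and may depend on $a$, but not on $K$. The constants implicit in $O(a)$ do not depend on $a$. Wells are preserved by linear changes of coordinates, so $\cB$ may be taken in any fixed linear coordinates on $\R^p$.

\subsection{From long crossings to wells}\label{app:wells}

In the next two lemmas, $S:\cB\to\R$ and $\Phi:\cB\to[-R,R]^m$ are continuous and $\rho,\delta>0$. The random vector $g\in\R^m$ has independent coordinates with densities at most $1/\sigma$, and $F=S+g\cdot\Phi$.

\begin{lemma}[Isolation]\label{lem:isolation}
With probability at least $1-16mR\delta/(\sigma\rho^2)$, any two points $\theta,\theta'$ at which $F\le\min F+\delta$ satisfy $|\Phi(\theta)-\Phi(\theta')|_\infty<\rho$.
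\end{lemma}

\begin{proof}
Condition on all coordinates of $g$ except $g_j=t$, and let $M(t)=\min F$. This function is concave and $R$-Lipschitz. Suppose that two points as in the statement satisfy $\Phi_j(\theta')\ge\Phi_j(\theta)+\rho$. With $u=4\delta/\rho$,
\[
M(t+u)\le M(t)+\delta+u\Phi_j(\theta),\qquad M(t-u)\le M(t)+\delta-u\Phi_j(\theta').
\]
Hence $2M(t)-M(t+u)-M(t-u)\ge2\delta$. The left side is the convolution of $(u-|t|)_+$ with the nonnegative measure $-M''$, which has mass at most $2R$. It is therefore nonnegative, with integral at most $2Ru^2$. So the values of $t$ in question have measure at most $Ru^2/\delta=16R\delta/\rho^2$. Multiply by $1/\sigma$ and sum over $j$.
\end{proof}

Call a path in $\cB$ \emph{short} if its image under $\Phi$ has diameter at most $2\rho$ in the maximum norm. Let $\ell$ be the least number of short paths whose concatenation joins two opposite faces of $\cB$.

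\begin{lemma}[Counting wells]\label{lem:count}
Suppose that $\max F-\min F\le V$ almost surely. Put $W=V/\delta+1$ and $q=\lfloor(\ell-1)/(6W)\rfloor-1$, and assume $q\ge1$. With probability at least $1-64mR\delta/(\sigma\rho^2)$, the function $F$ has at least $q^p/2$ disjoint $\delta$-wells.
\end{lemma}

\begin{proof}
\emph{A pseudometric.} By uniform continuity there is $\tau>0$ such that every segment of length at most $\tau$ is short. Give a short path with endpoints $\theta,\theta'$ the cost $\min\{1,|\theta-\theta'|/\tau\}$. Let $d(\theta,\theta')$ be the infimum of the total cost over concatenations of short paths from $\theta$ to $\theta'$. This pseudometric does not depend on $g$. It is continuous, since $d(\theta,\theta')\le|\theta-\theta'|/\tau$.

Consider a concatenation of total cost $t$ in which $k$ pieces have cost $1$. The other pieces form at most $k+1$ runs, and a run of cost $t'$ can be replaced by at most $t'+1$ short segments. This joins the same endpoints with at most $t+k+1\le2t+1$ short paths. Opposite faces are therefore at distance at least $(\ell-1)/2$.

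\emph{Disjoint balls.} Let $u_j(\theta)$ be the $d$-distance from $\theta$ to the face $\theta_j=-r$. It vanishes on that face and is at least $(\ell-1)/2$ on the opposite one. By the Poincar\'e--Miranda theorem, $(u_1,\dots,u_p)$ takes every value in $[0,(\ell-1)/2]^p$. Choose one preimage of each point of $\{3W,6W,\dots,3qW\}^p$. These $q^p$ centers are at distance at least $3W$ from one another and from $\partial\cB$. The closed $d$-balls of radius $W$ around them are thus disjoint and miss $\partial\cB$.

\emph{A well in most balls.} For a center $o$, let $\theta_o$ minimize $F_o=F+\delta\,d(\cdot,o)$ over $\cB$. From $F_o(\theta_o)\le F_o(o)$ we get $d(\theta_o,o)\le V/\delta$. Let $U$ be the component of $\theta_o$ in the relatively open set $\{|\Phi-\Phi(\theta_o)|_\infty<\rho\}$, and let $\cC=\overline U$. The set $U$ is path connected and every path in it is short, so $d(\cdot,\theta_o)\le1$ on $\cC$. Hence $\cC$ lies in the ball around $o$. In particular it misses $\partial\cB$, and so $|\Phi-\Phi(\theta_o)|_\infty=\rho$ on $\partial\cC$.

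Apply Lemma~\ref{lem:isolation} to $F_o$ with tolerance $2\delta$. Except with probability $32mR\delta/(\sigma\rho^2)$, we have $F_o>F_o(\theta_o)+2\delta$ on $\partial\cC$. On $\cC$ the penalty differs from its value at $\theta_o$ by at most $\delta$. Therefore $F>F(\theta_o)+\delta$ on $\partial\cC$, and $\cC$ is a $\delta$-well. By Markov's inequality, more than half of the centers fail with probability at most $64mR\delta/(\sigma\rho^2)$.
\end{proof}

We now specialize to the loss. For $j<n_0$, the observation $x(K-j)$ is not a starting point, and it is a target for windows $0,\dots,j$ only. Expanding the squares in \eqref{eq:loss} gives
\begin{equation}\label{eq:linear}
nK\,\Loss(\theta,K)=S(\theta)+\sum_{j<n_0}x(K-j)\cdot\Phi^{(j)}(\theta)+\text{const},
\qquad
\Phi^{(j)}(\theta)=-2\sum_{i=0}^{j}f_\theta^{K-j+i}(x(-i)).
\end{equation}
Here $S$ does not depend on the last $n_0$ observations, and the constant does not depend on $\theta$. From now on, short paths and $\ell$ refer to $\Phi=(\Phi^{(j)})_{j<n_0}$ and $\rho=r$. Under (N), both are deterministic.

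\begin{proposition}\label{prop:reduction}
Assume (N) and let $H>0$. Suppose that for every small $a>0$ we have $\ell\ge e^{(H-O(a))K}$ for all large $K$. Then $\underline\chi\ge pH$ almost surely, even if only wells inside $\cB$ are counted.
\end{proposition}

\begin{proof}
Condition on all but the last $n_0$ observations. Apply Lemma~\ref{lem:count} to \eqref{eq:linear} with $m=n_0D$, $R=O(1)$, $V=nK(\diam X)^2$ and $\delta=e^{-7aK}$. The failure probability is $O(e^{-aK})$, which is summable, and $W=e^{7aK+o(K)}$. By the Borel--Cantelli lemma, almost surely
\[
N_K(e^{-8aK})\ge e^{p(H-O(a))K}\quad\text{for all large }K.
\]
Let $a\to0$ along a sequence.
\end{proof}

It remains to bound $\ell$. We first check that the sums in $\Phi$ control the individual forecasts.

\begin{lemma}\label{lem:triangular}
On every short path, $\Psi_K$ has diameter at most $Cr$.
\end{lemma}

\begin{proof}
Since $Df_0$ is invertible on the compact set $X$, there are $c_0,C_0>0$ such that $|y-y'|\le C_0|f_0(y)-f_0(y')|$ for all $y,y'\in X$ with $|y-y'|\le c_0$. A connected set of diameter greater than $c_0$ contains two points at distance exactly $c_0$. So every connected $Y\subset X$ with $\diam f_0(Y)<c_0/C_0$ satisfies $\diam Y\le C_0\diam f_0(Y)$. Moreover, $|f_\theta-f_0|\le Cr$ on $X$ for $\theta\in\cB$. It follows that if $\theta\mapsto f_\theta^k(x)$ has diameter $O(r)$ on a path in $\cB$, then so does $\theta\mapsto f_\theta^{k-1}(x)$.

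Now use induction on $j<n_0$, and suppose that the final forecasts of the windows $i<j$ have diameter $O(r)$. Applying the previous step at most $n_0$ times, all terms of $\Phi^{(j)}$ with $i<j$ have diameter $O(r)$. Since the path is short, so does the remaining term $f_\theta^K(x(-j))$.
\end{proof}

\subsection{Crossings under uniform growth}\label{app:growth}

Write $\|u\|_s$ for the supremum of the operator norms of the derivatives of $u$ of orders $1,\dots,s$. We use Yomdin's reparametrization lemma in the following form (\citealp{yomdin}; \citealp[\S3]{gromov}; see \citealp{burguet} for the underlying algebraic lemma).

\begin{lemma}[Yomdin]\label{lem:yomdin}
For all $p,d,s\ge1$ there is a constant $Y$ with the following property. Let $u:[0,1]^p\to\R^d$ be $C^s$ with $\|u\|_s\le M$, where $M\ge1$. Then the preimage of any unit ball is covered by the images of at most $YM^{p/s}$ maps $\psi:[0,1]^p\to[0,1]^p$ of class $C^s$ with $\|\psi\|_s\le1$ and $\|u\circ\psi\|_s\le1$.
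\end{lemma}

Let $\hat f(\theta,x)=(\theta,f_\theta(x))$, and let $L\ge2$ bound $\|D\hat f\|$ on $\Theta\times X$. The next lemma is Yomdin's iteration, applied to $\hat f$.

\begin{lemma}[Charts]\label{lem:charts}
For every $\varepsilon>0$ and every sufficiently large $s$, there are $\alpha,C>0$ with the following property. Let $\Theta'\subset\Theta$ be a cube of diameter at most $\alpha$, let $x\in X$, and let $y_0,\dots,y_K\in\R^D$. Then the set
\[
\{\theta\in\Theta':|f_\theta^k(x)-y_k|\le\alpha\text{ for all }k\le K\}
\]
is covered by the images of at most $Ce^{\varepsilon K}$ charts $\psi:[0,1]^p\to\Theta'$ such that $\|\psi\|_s\le C$, $\|f^K_{\psi(\cdot)}(x)\|_s\le C$, and $\|f^k_{\psi(\cdot)}(x)\|_1\le C$ for all $k\le K$.
\end{lemma}

\begin{proof}
Take $s$ with $p\log L/s\le\varepsilon/2$, and let $\tau$ be an integer to be chosen. For $\alpha$ small in terms of $s$ and $\tau$, the derivatives of orders $1,\dots,s$ of $G(y)=\hat f^\tau(2\alpha y)/(2\alpha)$ are bounded by $L^\tau$ on $(\Theta\times X)/(2\alpha)$.

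We construct covers inductively, so that at stage $j$ every chart $\psi$ satisfies $\|u_j\|_s\le1$, where $u_j=\hat f^{j\tau}(\psi(\cdot),x)/(2\alpha)$. At stage $0$ we use the affine parametrization of $\Theta'$. By the chain rule, $\|G\circ u_j\|_s\le C_sL^\tau$, with $C_s$ depending only on $s,p,D$. Apply Lemma~\ref{lem:yomdin} to $G\circ u_j$ and the unit ball around $(\theta',y_{(j+1)\tau})/(2\alpha)$, where $\theta'$ is the center of $\Theta'$. This replaces each chart by at most $Y(C_sL^\tau)^{p/s}$ charts of stage $j+1$. We choose $\tau$ so that this number is at most $e^{\varepsilon\tau}$.

The reparametrizations are $1$-Lipschitz, so the first-derivative bounds from earlier stages persist. Stop at $j=\lfloor K/\tau\rfloor$. The intermediate iterates and the last $K-j\tau$ iterates change the bounds only by constants.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
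Apply Lemma~\ref{lem:charts} to the product of $n_0$ copies of the model, whose rollout is $\Psi_k$, with $\varepsilon=a$, $s\ge3p$ and $\Theta'=\cB$. Let $\gamma$ be a short path starting at $\theta_0$. Let $\gamma'$ be its longest initial piece on which $|\Psi_k-\Psi_k(\theta_0)|\le\alpha$ for all $k\le K$. Then $\gamma'$ is covered by $Ce^{aK}$ charts.

By Lemma~\ref{lem:triangular}, $\Psi_K(\gamma)$ lies in a ball of radius $C'r$. Apply Lemma~\ref{lem:yomdin} to $\Psi_K\circ\psi/(C'r)$ for each chart $\psi$. Since $r^{-p/s}\le e^{aK}$, we obtain a cover of $\gamma'$ by $Ce^{2aK}$ charts with $\|\Psi_K\circ\psi\|_1\le C'r$. By (G), these charts satisfy
\[
\|\Psi_k\circ\psi\|_1\le re^{o(K)}\quad(k\le K),\qquad \|\psi\|_1\le re^{-\lambda K+o(K)}.
\]
If a connected set is covered by finitely many compact sets, its diameter is at most the sum of their diameters. The first bound therefore gives $\diam\Psi_k(\gamma')\le e^{-aK+o(K)}<\alpha$ for all $k\le K$, so $\gamma'=\gamma$. The second then gives $\diam\gamma\le re^{(2a-\lambda)K+o(K)}$. Opposite faces of $\cB$ are $2r$ apart, so $\ell\ge e^{(\lambda-3a)K}$, and Proposition~\ref{prop:reduction} applies.
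\end{proof}

\subsection{Crossings near simply unstable points}\label{app:simple}

Let $z$ be simply unstable. Put $z_k=f_0^k(z)$, $A_k=Df_0(z_k)$ and $B_k=\partial_\theta f(z_k,0)$, and let $e,J_k,\Lambda_k,\omega_k,Q_k,\Gamma_K$ refer to $z$. Any solution of $\xi_{k+1}=A_k\xi_k+\zeta_k$ decomposes as $\xi_k=(\omega_k\xi_k)J_ke+Q_k\xi_k$, where
\begin{equation}\label{eq:split}
\omega_k\xi_k=e\cdot\xi_0+\sum_{j<k}\omega_{j+1}\zeta_j,\qquad
Q_k\xi_k=J_kQ_0\xi_0+\sum_{j<k}J_kJ_{j+1}^{-1}Q_{j+1}\zeta_j .
\end{equation}
In particular $\omega_k\xi_k=\omega_K\xi_K-\sum_{k\le j<K}\omega_{j+1}\zeta_j$. Since $\Lambda_k|\omega_j|\le\Gamma_K^2$ for $k\le j\le K$, we obtain
\begin{equation}\label{eq:green}
|\xi_k|\le\Lambda_k|\omega_K\xi_K|+\Gamma_K^2\Bigl(|\xi_0|+\sum_{j<K}|\zeta_j|\Bigr),
\qquad \Lambda_k|\omega_K\xi_K|\le\Gamma_K^2|\xi_K| .
\end{equation}

Define the row vectors
\[
v_K(z)=\sum_{k<K}\omega_{k+1}B_k,\qquad v(z)=\lim_{K\to\infty}v_K(z).
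\]
The limit exists because $|\omega_k|\le\Gamma_k/\Lambda_k$ decays exponentially. It is the analogue of the transversality sum of one-dimensional dynamics \citep{tsujii}.

\begin{lemma}\label{lem:span}
If (E) holds and the points $x(-i)$, $i<n_0$, are simply unstable, then the vectors $v(x(-i))$ span $\R^p$.
\end{lemma}

\begin{proof}
It suffices to show that if $v(z)w=0$, then $\xi_K=\partial_\theta f_\theta^K(z)|_{\theta=0}\,w$ has norm at most $e^{o(K)}$. This sequence solves the recursion with $\xi_0=0$ and $\zeta_k=B_kw$. By \eqref{eq:split}, $|Q_K\xi_K|\le e^{o(K)}$ and $\omega_K\xi_K=-\sum_{k>K}\omega_kB_{k-1}w$. Since $\Lambda_K$ grows at most exponentially, there is an integer $C$ with $\Lambda_K\sum_{k>CK}|\omega_k|\le1$ for large $K$. For $K<k\le CK$ we have $\Lambda_K|\omega_k|\le\Gamma_{CK}^2=e^{o(K)}$. Hence $\Lambda_K|\omega_K\xi_K|\le e^{o(K)}$.
\end{proof}

We may therefore select $p$ of these starting points, called $x^1,\dots,x^p$, and choose linear coordinates in which
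\begin{equation}\label{eq:coords}
v(x^j)\theta=\theta_j\qquad(j=1,\dots,p).
\end{equation}

\begin{definition}
A \emph{tracking family} at a simply unstable point $x$ is a sequence of finite sets $Z_K$ of simply unstable points such that, for large $K$:
\begin{itemize}
\item[(i)] $|z-x|\le b^2$ for all $z\in Z_K$;
\item[(ii)] $\Gamma_K(z)\le e^{o(K)}$ and $v_K(z)=v(x)+o(1)$, uniformly in $z\in Z_K$;
\item[(iii)] $\max_{k\le K}|z_k-z'_k|>2b$ for distinct $z,z'\in Z_K$.
\end{itemize}
\end{definition}

For $z\in Z_K$, the deviation $\xi_k(\theta)=f_\theta^k(x)-z_k$ satisfies
\begin{equation}\label{eq:deviation}
\xi_{k+1}=A_k\xi_k+B_k\theta+R_k(\xi_k,\theta),\qquad |R_k(\xi,\theta)|\le C(|\xi|^2+|\theta|^2)\quad\text{for }|\xi|\le1,
\end{equation}
where $R_k$ is the Taylor remainder of $f$ at $(z_k,0)$.

\begin{lemma}[Shadowing]\label{lem:shadow}
For each $z\in Z_K$ there is a continuous function $u_z$ on $\cB$ such that $u_z(\theta)=v(x)\theta+o(r)$, and such that $\max_{k\le K}|\xi_k(\theta)|\le re^{o(K)}$ wherever $u_z(\theta)=0$. Both estimates are uniform in $z$ and $\theta$.
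\end{lemma}

\begin{proof}
Let $\pi$ be the radial retraction onto the ball of radius $b$. Define
\[
\eta_0=x-z,\qquad \eta_{k+1}=A_k\eta_k+B_k\theta+R_k(\pi\eta_k,\theta),\qquad u_z(\theta)=\omega_K\eta_K .
\]
The remainders are $O(b^2)$, and $|\omega_j|\le\Gamma_K^2$ because $\Lambda_0=1$. So \eqref{eq:split} gives $u_z(\theta)=v_K(z)\theta+O(b^2e^{o(K)})=v(x)\theta+o(r)$. If $u_z(\theta)=0$, then \eqref{eq:green} gives $\max_k|\eta_k|\le re^{o(K)}<b$. The retraction then never acts, so $\eta_k=\xi_k$ for all $k\le K$.
\end{proof}

\begin{lemma}[Crossing]\label{lem:cross}
If $Z^j_K$ is a tracking family at $x^j$ with $|Z_K^j|\ge2$ for each $j$, then $\ell\ge\min_j|Z_K^j|$ for large $K$.
\end{lemma}

\begin{proof}
Let $\gamma$ join the faces $\theta_j=\pm r$. For $z\in Z_K^j$ put $\Delta_z(\theta)=\max_{k\le K}|\xi_k(\theta)|$. By (iii), the sets $\{\Delta_z\le b\}$ are disjoint. By \eqref{eq:coords}, each $u_z$ changes sign along $\gamma$, so $\gamma$ contains a point with $\Delta_z\le re^{o(K)}$. Follow $\gamma$ from this point towards the corresponding point for another element of $Z_K^j$, and stop when $\Delta_z$ first equals $b$. At the stopping point, \eqref{eq:green} and \eqref{eq:deviation} give
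\[
b\le e^{o(K)}(|\xi_K|+r).
\]
Thus $|\xi_K|$ rises from at most $re^{o(K)}$ to at least $be^{-o(K)}$ along this subpath. By Lemma~\ref{lem:triangular}, the subpath is not short.

We have found $|Z_K^j|$ disjoint subpaths of $\gamma$ that are not short. In any subdivision of $\gamma$ into short paths, each of them contains a subdivision point in its interior.
\end{proof}

\begin{lemma}[Typical points]\label{lem:typical}
For Lebesgue-almost every simply unstable point $x$ and every small $a>0$, there is a tracking family at $x$ with $|Z_K|\ge e^{(\lambda(x)-5a)K}$ for large $K$.
\end{lemma}

\begin{proof}
Since $\|J_k-J_kee^\top\|\le\Gamma_k$, the line spanned by $e$ is the limit of the leading right singular directions of $J_k$. Hence the set of simply unstable points is Borel, and so are $e,\Gamma_K,v_K,v$ after a Borel choice of sign.

Fix a rational $\lambda'>0$. By the theorems of Egorov and Lusin, the set $\{\lambda(\cdot)>\lambda'\}$ is, up to a null set, a countable union of compact sets $Y$ with the following properties. The functions $e$ and $v$ are continuous on $Y$. Uniformly on $Y$, we have $v_K\to v$, $\Gamma_K=e^{o(K)}$, and $\Lambda_K\ge e^{\lambda'K}$ for large $K$. We discard these null sets, together with the points of each $Y$ that are not density points of $Y$.

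Take a remaining point $x$, a rational $\lambda'\in(\lambda(x)-a,\lambda(x))$, and a corresponding $Y$ containing $x$. By Fubini's theorem, some line parallel to $e(x)$ meets $Y\cap\{|z-x|\le b^2\}$ in a set of length at least $cb^2$. Choose from it a set $Z_K$ of at least $cb^2e^{\lambda'K}/2$ points with mutual distances at least $e^{-\lambda'K}$. Properties (i) and (ii) hold, and $Z_K$ has the required size.

To check (iii), suppose that $z$ and $z'=z+te(x)$ are distinct points of $Z_K$, and that $\xi_k=z_k'-z_k$ has norm at most $2b$ for all $k\le K$. Then $\xi_{k+1}=A_k\xi_k+\zeta_k$ with $|\zeta_k|\le Cb|\xi_k|$. Put $M=\max_{k\le K}|\xi_k|/\Lambda_k$. From \eqref{eq:split} and the definition of $\Gamma_K$,
\[
|\omega_k\xi_k-e(z)\cdot\xi_0|\le e^{o(K)}bM,\qquad |Q_k\xi_k|/\Lambda_k\le e^{o(K)}(|t|+bM).
\]
These give $M\le e^{o(K)}(|t|+bM)$, and hence $M\le e^{o(K)}|t|$. Since $e(z)\cdot e(x)\to1$, the first estimate now gives $|\omega_K\xi_K|\ge|t|/2$. But $|\omega_K\xi_K|\le2b\Gamma_K/\Lambda_K$. Therefore $|t|<e^{-\lambda'K}$, a contradiction.
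\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Lemmas~\ref{lem:span}, \ref{lem:cross} and \ref{lem:typical} give $\ell\ge e^{(\lambda-5a)K}$ for large $K$. Apply Proposition~\ref{prop:reduction}.
\end{proof}

\subsection{The entropy bound}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix $\varepsilon>0$, and take $s\ge(\log L)/\varepsilon$ and $\alpha$ as in Lemma~\ref{lem:charts}. No constant below depends on the data, $n$, $K$ or $\delta$.

\emph{Charts for one window.} Let $\theta_0\in\Theta$. By the definition of entropy, for some $\tau$ there are at most $e^{(h_\Theta+\varepsilon)\tau}$ sequences of length $\tau$ that approximate every orbit segment of $f_{\theta_0}$ of that length within $\alpha/2$. By uniform continuity, they approximate the orbit segments of $f_\theta$ within $\alpha$ for all $\theta$ near $\theta_0$. Concatenate these sequences, cover $\Theta$ by finitely many sufficiently small cubes, and apply Lemma~\ref{lem:charts}. For every starting point, this covers $\Theta$ by at most $Ce^{(h_\Theta+2\varepsilon)K}$ charts.

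\emph{Semialgebraic pieces.} Divide the domain of each chart $\psi$ into cubes $I$ of side $\eta$, where $\eta^{-1}=\lceil e^{\varepsilon K}/(c_1\delta)\rceil$ and $c_1\le1$ is a small constant. On $I$, a Taylor polynomial $P$ of degree $s-1$ approximates $\psi$ within $C\eta^s$, and $\eta^s\le c_1\delta L^{-K}$. Thus $\psi(I)$ is contained in
\[
U=\{\theta\in\Theta:\operatorname{dist}(\theta,P(I))\le C\eta^s\}.
\]
Every point of $U$ is within $2C\eta^s$ of $\psi(I)$, and the forecasts up to time $K$ are $L^K$-Lipschitz in $\theta$. Each forecast of the window therefore varies on $U$ by at most $C(\eta+L^K\eta^s)\le Cc_1\delta$. For small $c_1$, the mean squared error of the window varies by at most $\delta/2$ on $U$. Over all windows, the number of sets $U$ is at most
\[
M=Cn\,\delta^{-p}e^{(h_\Theta+(p+2)\varepsilon)K}.
\]

\emph{Cells.} By quantifier elimination, each $U$ is described by the signs of boundedly many polynomials of bounded degree, with bounds depending only on $p$ and $s$. For $O(M)$ polynomials of bounded degree on $\R^p$, the sets on which all signs are constant have $O(M^p)$ connected components in total \citep{pollack}. A component that meets $\Theta$ lies in one set $U$ for each window, so $\Loss$ varies on it by at most $\delta/2$.

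Given a $\delta$-well $\cC$, take the component containing a minimizer of $\Loss$ over $\cC$. It is connected and cannot meet $\partial\cC$, so it lies in $\cC$. Disjoint wells contain different components, and hence $N_K(\delta)\le CM^p$. Replacing $\varepsilon$ by $\varepsilon/(p^2+2p)$ completes the proof.
\end{proof}

\subsection{Hyperbolic attractors}\label{app:exact}

Let $W^s_\alpha(y)$ be the set of points whose forward orbit stays within $\alpha$ of that of $y$. We use three standard consequences of (H) \citep{bowen,kh}.
\begin{itemize}
\item[(H1)] The stable bundle extends to a continuous invariant hyperplane field on $X$. With $e(x)$ its unit normal, there are $C$ and $\kappa<1$ such that, for all $x\in X$ and $j\le k$,
\[
\Lambda_k|\omega_k|\le C,\qquad \|J_kJ_j^{-1}Q_j\|\le C\kappa^{k-j},\qquad \Lambda_j/\Lambda_k\le C\kappa^{k-j}.
\]
For small $\alpha$, $y\in\cA$ and $y'\in W^s_\alpha(y)$, we have $|f_0^k(y')-f_0^k(y)|\le C\kappa^k$.
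\item[(H2)] There is $C_1$ such that the following holds for every small $\alpha$ and all sufficiently small $t$. Let $\gamma$ have length $t$, and be either an unstable arc in $\cA$ or a segment in $X$ through $x$ in direction $e(x)$. Then, for $k\ge C_1\log(1/t)$, the curve $f_0^k(\gamma)$ meets $W_\alpha^s(y)$ for every $y\in\cA$.
\item[(H3)] If $\Theta$ is small, then $h_\Theta=h$.
\end{itemize}
Property (H2) holds because such a curve expands geometrically until it follows an unstable arc of unit length. By mixing and the local product structure, a bounded number of further steps, depending on $\alpha$, then suffices. Property (H3) follows from structural stability and the fact that entropy is carried by the attractor.

By (H1), every point is simply unstable, $\Gamma_K$ is bounded, and $v_K\to v$ uniformly. With the sign of $e$ chosen continuously, $v$ is continuous near any given point.

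\begin{lemma}\label{lem:hyperbolic}
For every small $a>0$ there is $\alpha>0$ with the following property. Each $x\in\inter X$ has a tracking family with $|Z_K|\ge e^{(h-O(a))K}$, in which the separation in (iii) exceeds $2\alpha$. If $x\in\cA$, we can also arrange that
\begin{equation}\label{eq:rejoin}
|z_k-f_0^k(x)|\le C\kappa^{aK}\qquad\text{for }z\in Z_K\text{ and }(1-a)K\le k\le K .
\end{equation}
\end{lemma}

\begin{proof}
Put $K_1=\lceil4aC_1K\rceil$, $K_2=\lfloor(1-3a)K\rfloor$ and $K_3=\lfloor(1-2a)K\rfloor$. By the definition of entropy, for some small $\alpha$ and all large $K$ there are at least $e^{(h-a)(K_2-K_1)}$ points $y\in\cA$ whose orbits up to time $K_2-K_1$ are separated by more than $6\alpha$.

If $x\in\cA$, we first adjust each $y$. Apply (H2) to the unstable arc of length $e^{-aK/(2C_1)}$ through $f_0^{K_2-K_1}(y)$, iterated $K_3-K_2$ times. Unstable arcs lie in $\cA$ and contract backwards. So we obtain $y'\in\cA$ that stays within $\alpha$ of the orbit of $y$ up to time $K_2-K_1$ and satisfies $f_0^{K_3-K_1}(y')\in W^s_\alpha(f_0^{K_3}(x))$. If $x\notin\cA$, put $y'=y$.

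By (H2), the segment of length $b^2$ through $x$ in direction $e(x)$ contains a point $z$ with $z_{K_1}\in W^s_\alpha(y')$. Let $Z_K$ consist of one such point for each $y$. Their orbits are separated by more than $6\alpha-4\alpha=2\alpha$. Property (ii) and the bound \eqref{eq:rejoin} follow from (H1).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
In both parts, Theorem~\ref{thm:upper} and (H3) give $\overline\chi\le ph$. For (a), Lemmas~\ref{lem:span}, \ref{lem:cross} and \ref{lem:hyperbolic} give $\ell\ge e^{(h-O(a))K}$, and Proposition~\ref{prop:reduction} gives $\underline\chi\ge ph$.

For (b), the points $x^1,\dots,x^p$ in \eqref{eq:coords} are all of the starting points, and the targets of the window starting at $x^j$ are $f_0^k(x^j)$. Take $3a<\log(1/\kappa)$, and take families $Z_K^j$ from Lemma~\ref{lem:hyperbolic} that satisfy \eqref{eq:rejoin}. For $\mathbf z=(z^1,\dots,z^p)\in\prod_jZ_K^j$, put $\xi_k^j(\theta)=f_\theta^k(x^j)-z_k^j$ and
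\[
\cC_{\mathbf z}=\{\theta\in\cB:\ |\xi_k^j(\theta)|\le\beta\text{ for all }j\le p,\ k\le K\},
\]
where $\beta<\alpha$ is a small constant. These compact sets are disjoint. We show that each is a well.

\emph{A center.} By Lemma~\ref{lem:shadow} and the Poincar\'e--Miranda theorem, the functions $u_{z^j}(\theta)=\theta_j+o(r)$ have a common zero $\theta_{\mathbf z}\in\cB$. All deviations at this point are at most $re^{o(K)}$, so $\theta_{\mathbf z}\in\cC_{\mathbf z}$.

\emph{Deviations on $\cC_{\mathbf z}$.} Fix $\theta\in\cC_{\mathbf z}$ and a window $j$, and drop its superscript. Repeating the derivation of \eqref{eq:green} with the bounds (H1) gives
\[
|\xi_k|\le C\Bigl(r+\kappa^{K-k}|\xi_K|+\beta\sum_{i<K}\kappa^{|k-i|}|\xi_i|\Bigr).
\]
The weights $q_k=r+\kappa^{(K-k)/2}|\xi_K|$ satisfy $\sum_i\kappa^{|k-i|}q_i\le Cq_k$. So $M=\max_k|\xi_k|/q_k$ obeys $M\le C+C\beta M$. For small $\beta$ we conclude that
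\begin{equation}\label{eq:decay}
|\xi_k|\le C\bigl(r+\kappa^{(K-k)/2}|\xi_K|\bigr).
\end{equation}
Insert this in \eqref{eq:deviation} and in the first identity of \eqref{eq:split} at time $K$. Since $|\omega_i|\le C\kappa^i$, we get $v_K(z)\theta=O(b^2+r^2+K\kappa^K)=o(r)$. Hence $\theta_j=o(r)$ for every $j$, and $\cC_{\mathbf z}\subset\inter\cB$.

\emph{The barrier.} At a point $\theta\in\partial\cC_{\mathbf z}$, some deviation must therefore have norm $\beta$. By \eqref{eq:decay}, $|\xi_K^j(\theta)|\ge c$ for some $j$, where $c>0$ does not depend on $K$, $\mathbf z$ or $\theta$. Compare the sum in \eqref{eq:loss} at $\theta$ and at $\theta_{\mathbf z}$. The terms with $k<(1-a)K$ differ by exponentially small amounts, by \eqref{eq:decay}. The remaining terms are exponentially small at $\theta_{\mathbf z}$, by \eqref{eq:rejoin}. At $\theta$ they are nonnegative, and the last term of window $j$ is at least $(c-o(1))^2$. Thus, for large $K$,
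\[
\Loss(\theta,K)\ge\Loss(\theta_{\mathbf z},K)+\frac{c^2}{2pK}.
\]
There are at least $e^{p(h-O(a))K}$ tuples $\mathbf z$. Choosing $a$ small in terms of $\varepsilon$ proves the stated bound on $N_K$, and with it $\underline\chi\ge ph$.
\end{proof}

\end{document}
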